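# A Short Proof of Bootstrap Coverage for Optimal Virtual Signals: An Approach through Resampling Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant gyroscope signals can be merged into a virtual signal whose coefficients minimize a weighted sum of wavelet variances. The main theorem of Zhang, Cucci, Molinari and Guerrier states that block bootstrap confidence intervals for these coefficients have asymptotically exact coverage. Its proof imports a central limit theorem for the wavelet cross-covariance and a mean squared error rate for the bootstrap. In this work we give a short, self-contained proof that imports neither. We write the bootstrap covariance estimator, as it is actually computed, as a quadratic form whose matrix depends only on how often each observation is drawn. One martingale approximation and one count of block overlaps then give the result. The original moment and dependence conditions are unchanged, the block size may be any diverging sequence that is negligible relative to the signal length, and the number of replicates may diverge arbitrarily slowly.

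**Index Terms:** Virtual Gyroscopes, Wavelet Cross-Covariance, Moving Block Bootstrap, Martingale Approximation.

## I. Introduction

An array of low-cost gyroscopes measures the same angular velocity several times, so a suitable linear combination of its signals can be more precise than each of them. Zhang, Cucci, Molinari and Guerrier [1] choose this combination by minimizing wavelet variances at the time-scales of interest. They prove that the estimated coefficients are consistent and asymptotically normal. Their main result [1, Theorem 3] is that confidence intervals based on the Moving Block Bootstrap (MBB) of [2], [3] attain their nominal level.

The proof in [1] takes the asymptotic normality of the Wavelet Cross-CoVariance (WCCV) estimator from [4] and a mean squared error rate for the MBB from [5]. It then compares trimmed and untrimmed estimators and expands the inverse square root of a covariance matrix. Besides resting on two substantial results, this route meets two obstacles. The mean squared error can be infinite under the stated conditions, and the matrix to be inverted is always singular (see Section V).

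Other routes are available. The exact MBB variance, obtained with infinitely many replicates, is close to a Bartlett lag-window estimator [2]. Such estimators are consistent under moment and dependence conditions like ours by Liu and Wu [6]. The MBB can also be validated through subsampling [7], or through a blocking argument for near-epoch-dependent data [8]. These routes first need a limit theorem for an auxiliary estimator. The conclusion must then be transferred to the algorithm of [1], and the Monte Carlo error must be controlled without a fourth moment for the resampled statistic.

This work avoids those stages by conditioning on the resampling draws instead of the data. The computed estimator is then a single quadratic form. Since its square root obeys the triangle inequality, the data can be replaced by bounded martingale differences, for which a second-moment calculation suffices.

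The individual tools are known. Martingale approximation is due to Gordin [9], and we use Hannan's version [10] with Wu's coupling bound [11]. Weights with small increments appear in Peligrad and Utev [12]. Viewing the MBB as a random weighting with Bartlett covariance follows [2], [13]. The closest arguments are those of Wu and Shao [14], Wu [15] and Atchadé [16], who reduce quadratic forms with deterministic coefficients to martingales and isolate the diagonal. Our contribution is to apply this reduction directly to the random matrix of resampling counts, so that bias, sampling error and Monte Carlo error are handled together.

The work is organized as follows. Section II recalls the estimator and Section III derives its limiting distribution. Section IV treats the bootstrap and proves the coverage theorem. Section V discusses the conditions and Section VI concludes. The two lemmas are proved in the appendices.

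## II. Optimal Combination of Redundant Signals

Consider $p$ signals of length $T$ with constant mean and a fixed number $J$ of wavelet levels. The filter of level $j$ sums to zero and has length $L_j\le L_J$. For signal $i$ it yields mean-zero coefficients $W_{i,j,t}$, indexed as in [1] by $t=1,\dots,M_j$, where $M_j:=T-L_j+1$. We set
$$n:=M_J,\qquad D_j:=M_j-n,$$
and note that $D_j$ does not depend on $T$.

The WCCV vector $\boldsymbol\gamma_0\in\mathbb R^{Jp^2}$ and its estimator $\widehat{\boldsymbol\gamma}$ have coordinates
$$\gamma_{i,k,j}:=\mathbb E(W_{i,j,t}W_{k,j,t}),\qquad \widehat\gamma_{i,k,j}:=\frac1{M_j}\sum_{t=1}^{M_j}W_{i,j,t}W_{k,j,t}.$$
Fix nonnegative scale weights $\omega_j$ that sum to one. For $\mathbf u\in\mathbb R^{Jp^2}$, define the $p\times p$ matrix $\mathbf A(\mathbf u):=(\sum_j\omega_ju_{i,k,j})_{i,k}$, which is linear in $\mathbf u$. As in [1], $\mathbf A_0:=\mathbf A(\boldsymbol\gamma_0)$ is positive definite. The optimal coefficients and an associated matrix are
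$$\mathbf c_0:=\frac{\mathbf A_0^{-1}\mathbf 1}{\mathbf 1^\top\mathbf A_0^{-1}\mathbf 1},\qquad \boldsymbol\Pi:=(\mathbf I_p-\mathbf c_0\mathbf 1^\top)\mathbf A_0^{-1},$$
where $\mathbf 1$ is the vector of $p$ ones. The matrix $\mathbf G$ of [1], once its columns are factorized, is given by
$$\mathbf G\mathbf u:=-\boldsymbol\Pi\,\mathbf A(\mathbf u)\,\mathbf c_0 .$$

Replacing $\mathbf A_0$ by $\widehat{\mathbf A}:=\mathbf A(\widehat{\boldsymbol\gamma})$ defines $\widehat{\mathbf c}$, $\widehat{\boldsymbol\Pi}$ and $\widehat{\mathbf G}$. They may be defined arbitrarily when $\widehat{\mathbf A}$ is singular, an event whose probability will tend to zero. Otherwise we have $\widehat{\boldsymbol\Pi}\widehat{\mathbf A}=\mathbf I_p-\widehat{\mathbf c}\mathbf 1^\top$ and $\widehat{\boldsymbol\Pi}\mathbf 1=\mathbf 0$. Since $\mathbf 1^\top\mathbf c_0=1$ and $\mathbf A_0\mathbf c_0$ is a multiple of $\mathbf 1$, this gives the exact identity
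$$\widehat{\mathbf c}-\mathbf c_0=-\widehat{\boldsymbol\Pi}\,\mathbf A(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0)\,\mathbf c_0. \tag{1}$$

## III. Statistical Properties

Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d. innovations and let $\mathcal F_t:=\sigma(\epsilon_s:s\le t)$. A prime indicates that $\epsilon_0$ has been replaced by an independent copy. We write $\|U\|_q:=(\mathbb E|U|^q)^{1/q}$, with $|\cdot|$ the Euclidean norm, and $\|U\|:=\|U\|_2$. The conditions of [1], for all $i$ and $j$, are:

- **(C1)** $W_{i,j,t}=f_{i,j}(\dots,\epsilon_{t-1},\epsilon_t)$ for a measurable function $f_{i,j}$.
- **(C2)** $\|W_{i,j,0}\|_4<\infty$.
- **(C3)** $\sum_{t\ge0}\|W_{i,j,t}-W'_{i,j,t}\|_4<\infty$.

**Remark A.** If these conditions hold before each level is re-indexed to start at $t=1$, they also hold afterwards, with innovations $\epsilon_{t+L_J-1}$.

By a *martingale difference sequence* we mean a square-integrable sequence $x_t=f(\dots,\epsilon_{t-1},\epsilon_t)$ with $\mathbb E(x_t\mid\mathcal F_{t-1})=0$. Its terms are orthogonal. Hence, for finitely many square-integrable weights $w_t$ that are independent of the innovations,
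$$\Big\|\sum_t w_tx_t\Big\|^2=\|x_0\|^2\sum_t\mathbb E w_t^2. \tag{2}$$

Aside from elementary inequalities and standard convergence rules, we use three classical facts.

- **(F1)** A sequence $u_t=f(\dots,\epsilon_{t-1},\epsilon_t)$ is stationary and ergodic. If it is integrable, then $n^{-1}\sum_{t=1}^nu_t\to\mathbb Eu_0$ almost surely (ergodic theorem).
- **(F2)** For a martingale difference sequence, $n^{-1/2}\sum_{t=1}^nx_t\xrightarrow{D}\mathcal N(0,\mathbb E x_0x_0^\top)$ ([17], [18], with the Cramér–Wold device).
- **(F3)** If $\|U\|<\infty$, then $\mathbb E(U\mid\mathcal F_t)\to\mathbb EU$ in $L^2$ as $t\to-\infty$ (reverse martingale convergence and the zero–one law).

Define the centred products
$$\mathbf Z_t:=(W_{i,j,t}W_{k,j,t}-\gamma_{i,k,j})_{i,k,j},$$
and let $\boldsymbol\Lambda$ be the diagonal matrix that multiplies the coordinates of level $j$ by $\sqrt T/M_j$. We call real random weights $(w_t)_{t\in\mathbb Z}$, which may depend on $T$, *regular* if they are independent of the innovations, vanish outside $\{1,\dots,n\}$, and satisfy
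$$\max_t\|w_t\|=\mathcal O(1),\qquad \frac1n\sum_{t\in\mathbb Z}\mathbb E(w_{t+1}-w_t)^2\to0 .$$
The following lemma, proved in Appendix A, serves for both the estimator and its bootstrap replicates.

**Lemma 1.** *Under Conditions (C1) to (C3), there is a martingale difference sequence $(\boldsymbol\xi_t)$ in $\mathbb R^{Jp^2}$ such that, for all regular weights and all random vectors $\mathbf r$ with $\|\mathbf r\|=\mathcal O(1)$,*
$$\Big\|\boldsymbol\Lambda\Big(\sum_tw_t\mathbf Z_t+\mathbf r\Big)-\frac1{\sqrt n}\sum_tw_t\boldsymbol\xi_t\Big\|\to0 .$$

We set $\mathbf V:=\mathbb E\,\boldsymbol\xi_0\boldsymbol\xi_0^\top$ and $\boldsymbol\Sigma:=\mathbf G\mathbf V\mathbf G^\top$. The next theorem identifies $\mathbf V$ as the asymptotic covariance matrix of $\widehat{\boldsymbol\gamma}$ and contains Theorems 1 and 2 of [1].

**Theorem 1.** *Under Conditions (C1) to (C3),*
$$\sqrt T(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0)\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf V),\qquad \sqrt T(\widehat{\mathbf c}-\mathbf c_0)\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Sigma).$$
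*Moreover, $\widehat{\mathbf c}\xrightarrow{P}\mathbf c_0$ and $\widehat{\mathbf G}\xrightarrow{P}\mathbf G$.*

*Proof.* We have $\sqrt T(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0)=\boldsymbol\Lambda(\sum_{t=1}^n\mathbf Z_t+\mathbf r)$, where the level-$j$ coordinates of $\mathbf r$ collect the $D_j$ terms with $n<t\le M_j$. Thus $\|\mathbf r\|=\mathcal O(1)$. The indicator of $\{1,\dots,n\}$ is a regular weight sequence, so Lemma 1 and (F2) give the first limit.

In particular $\widehat{\mathbf A}\xrightarrow{P}\mathbf A_0$. By continuity, $\widehat{\mathbf c}$, $\widehat{\boldsymbol\Pi}$ and $\widehat{\mathbf G}$ are consistent. The second limit follows from (1) and Slutsky's theorem. ∎

## IV. Covariance Computation

We first recall the procedure of [1], for a block size $l$ and $B:=\lceil n/l\rceil$ blocks. All draws are independent of each other and of the innovations.

1. Draw $U_1,\dots,U_B$ uniformly from $\{1,\dots,n-l+1\}$ and set $\mathcal B_b:=\{U_b,\dots,U_b+l-1\}$. Keep only the first $n-(B-1)l$ indices of $\mathcal B_B$.
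2. For each level $j$, draw uniformly a set $\mathcal E_j$ of $D_j$ consecutive indices in $\{1,\dots,M_j\}$.
3. Compute the replicate $\widehat{\boldsymbol\gamma}^*$ with coordinates
$$\widehat\gamma^*_{i,k,j}:=\frac1{M_j}\Big(\sum_{b=1}^B\sum_{t\in\mathcal B_b}W_{i,j,t}W_{k,j,t}+\sum_{t\in\mathcal E_j}W_{i,j,t}W_{k,j,t}\Big).$$

From $H$ independent replicates, with $\mathbf R_h:=\sqrt T(\widehat{\boldsymbol\gamma}^*_h-\widehat{\boldsymbol\gamma})$, the estimators are
$$\widehat{\mathbf V}^*:=\frac1H\sum_{h=1}^H\mathbf R_h\mathbf R_h^\top,\qquad \widehat{\boldsymbol\Sigma}^*:=\widehat{\mathbf G}\widehat{\mathbf V}^*\widehat{\mathbf G}^\top .$$
In [1] the block size is of order $T^{1/3}$ and $H$ is required to be large. Both choices are covered by:

- **(C4)** As $T\to\infty$, we have $l\to\infty$, $l/T\to0$ and $H\to\infty$.

Let $N_{h,t}$ be the number of blocks $\mathcal B_b$ that contain $t$ in replicate $h$. Define
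$$w_{h,t}:=N_{h,t}-1\quad(1\le t\le n),\qquad K_{s,t}:=\frac1H\sum_{h=1}^Hw_{h,s}w_{h,t},$$
with $w_{h,t}:=0$ for all other $t$. The next lemma concerns the draws alone and is proved in Appendix B.

**Lemma 2.** *Under Condition (C4), the weights $(w_{1,t})$ are regular, and*
$$\frac1n\sum_{t=1}^n\mathbb E(K_{t,t}-1)^2\to0,\qquad \frac1{n^2}\sum_{s,t=1}^n\mathbb EK_{s,t}^2\to0 .$$

These two limits control the diagonal and off-diagonal parts of the quadratic form in the following proof.

**Theorem 2.** *Under Conditions (C1) to (C4), $\widehat{\mathbf V}^*\to\mathbf V$ entrywise in $L^1$.*

*Proof.* At level $j$, both $\widehat{\boldsymbol\gamma}^*_h$ and $\widehat{\boldsymbol\gamma}$ average $M_j$ terms, so $\boldsymbol\gamma_0$ cancels in their difference. Hence $\mathbf R_1=\boldsymbol\Lambda(\sum_tw_{1,t}\mathbf Z_t+\mathbf r)$, where the level-$j$ coordinates of $\mathbf r$ are those of
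$$\sum_{t\in\mathcal E_j}\mathbf Z_t-\sum_{n<t\le M_j}\mathbf Z_t .$$
This expression has $2D_j$ terms whose indices are independent of the data, so $\|\mathbf r\|=\mathcal O(1)$. Lemmas 1 and 2 give
$$\Big\|\mathbf R_1-\frac1{\sqrt n}\sum_tw_{1,t}\boldsymbol\xi_t\Big\|\to0. \tag{3}$$

Fix $\mathbf a\in\mathbb R^{Jp^2}$ and set $x_t:=\mathbf a^\top\boldsymbol\xi_t$, so that $\|x_0\|^2=\mathbf a^\top\mathbf V\mathbf a$. For $\tau>0$ define
$$y_t:=x_t1_{\{|x_t|\le\tau\}}-\mathbb E\big(x_t1_{\{|x_t|\le\tau\}}\mid\mathcal F_{t-1}\big).$$
Both $(y_t)$ and $(x_t-y_t)$ are martingale difference sequences, and $|y_t|\le2\tau$. Also, $\eta:=\|x_0-y_0\|\le\|x_01_{\{|x_0|>\tau\}}\|$ tends to zero as $\tau\to\infty$.

Keeping $\tau$ fixed, let $S_h:=n^{-1/2}\sum_tw_{h,t}y_t$ and $Q:=H^{-1}\sum_hS_h^2$. Expanding the squares, with all time indices in $\{1,\dots,n\}$, gives
$$Q=\frac1n\sum_ty_t^2+\frac1n\sum_t(K_{t,t}-1)y_t^2+\frac2n\sum_ty_t\sum_{s<t}K_{s,t}y_s .$$
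The three terms behave as follows.

- The first tends to $\|y_0\|^2$ in $L^2$, by (F1) and boundedness.
- The second has second moment at most $(2\tau)^4n^{-1}\sum_t\mathbb E(K_{t,t}-1)^2$, by Jensen's inequality.
- The third is a sum over $t$ of orthogonal terms, as is seen by conditioning on the draws and on $\mathcal F_{t-1}$. By (2), its second moment is therefore at most
$$\frac{4(2\tau)^2}{n^2}\sum_t\Big\|\sum_{s<t}K_{s,t}y_s\Big\|^2\le\frac{4(2\tau)^4}{n^2}\sum_{s,t}\mathbb EK_{s,t}^2 .$$

By Lemma 2, $Q\to\|y_0\|^2$ in $L^2$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, it follows that $Q^{1/2}\to\|y_0\|$ in $L^2$.

It remains to remove the truncation. The triangle inequality in $\mathbb R^H$ gives
$$\Big|(\mathbf a^\top\widehat{\mathbf V}^*\mathbf a)^{1/2}-Q^{1/2}\Big|^2\le\frac1H\sum_{h=1}^H(\mathbf a^\top\mathbf R_h-S_h)^2 .$$
The $H$ summands have the same distribution. Taking expectations and using (3) and (2), we obtain
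$$\Big\|(\mathbf a^\top\widehat{\mathbf V}^*\mathbf a)^{1/2}-Q^{1/2}\Big\|\le\|\mathbf a^\top\mathbf R_1-S_1\|\le o(1)+C\eta,$$
where $C$ is a bound on $\max_t\|w_{1,t}\|$ and does not depend on $\tau$. As $\|x_0\|$ and $\|y_0\|$ differ by at most $\eta$,
$$\limsup_{T\to\infty}\Big\|(\mathbf a^\top\widehat{\mathbf V}^*\mathbf a)^{1/2}-(\mathbf a^\top\mathbf V\mathbf a)^{1/2}\Big\|\le(C+1)\eta .$$
Letting $\tau\to\infty$ shows that the square roots converge in $L^2$, so $\mathbf a^\top\widehat{\mathbf V}^*\mathbf a\to\mathbf a^\top\mathbf V\mathbf a$ in $L^1$. Both matrices are symmetric, and polarization gives the claim. ∎

We can now prove the main theorem of [1]. Fix $\alpha\in(0,1)$ and let $z_{1-\alpha/2}$ be the standard normal quantile of order $1-\alpha/2$. The proviso $\Sigma_{i,i}>0$ is implicit in [1], whose proof divides by this quantity, and Section V shows that it cannot be dropped.

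**Theorem 3.** *Under Conditions (C1) to (C4), for every $i$ with $\Sigma_{i,i}>0$,*
$$\lim_{T\to\infty}\Pr\Big[c_{0,i}\in\Big(\widehat c_i\pm z_{1-\alpha/2}\sqrt{\widehat\Sigma^*_{i,i}/T}\Big)\Big]=1-\alpha .$$

*Proof.* Theorems 1 and 2 give $\widehat{\boldsymbol\Sigma}^*\xrightarrow{P}\boldsymbol\Sigma$. By Theorem 1 and Slutsky's theorem, $\sqrt T(\widehat c_i-c_{0,i})/(\widehat\Sigma^*_{i,i})^{1/2}\xrightarrow{D}\mathcal N(0,1)$. ∎

The same argument recovers Corollary 2 of [1].

**Corollary 1.** *Under Conditions (C1) to (C4), if $V_{i,i}>0$, the interval $\widehat\gamma_i\pm z_{1-\alpha/2}(\widehat V^*_{i,i}/T)^{1/2}$ covers the $i$-th coordinate of $\boldsymbol\gamma_0$ with probability tending to $1-\alpha$.*

*Proof.* Combine the first limit of Theorem 1 with Theorem 2 and Slutsky's theorem. ∎

**Remark B.** The results also hold with infinitely many replicates. The exact bootstrap matrix is the conditional expectation of $\widehat{\mathbf V}^*$ given the data, so it converges to $\mathbf V$ in $L^1$ by Jensen's inequality. At the other extreme, a fixed $H$ calls for a Student quantile instead of a normal one, even when the bootstrap is consistent [19].

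## V. Role of the Conditions

In both cases below we take $J=1$, the Haar filter, and two independent random walks with i.i.d. symmetric steps. Each wavelet coefficient is then half a step, and Conditions (C1) to (C3) hold whenever the steps have a finite fourth moment.

### A. Case 1: Zero Asymptotic Variance

Let the steps be $\pm1$. The matrices $\mathbf A_0$, $\widehat{\mathbf A}$ and $\mathbf A(\widehat{\boldsymbol\gamma}^*_h)$ are symmetric with both diagonal entries equal to $1/4$. When $\widehat{\mathbf A}$ is invertible, we therefore have $\widehat{\mathbf c}=\mathbf c_0=\mathbf 1/2$. Moreover, $\mathbf A(\mathbf R_h)\widehat{\mathbf c}$ is a multiple of $\mathbf 1$, so $\widehat{\mathbf G}\mathbf R_h=\mathbf 0$ and $\widehat{\boldsymbol\Sigma}^*=\mathbf 0$. The coverage tends to $0$ or $1$, according to whether the interval is open or closed. Thus Theorem 3 needs $\Sigma_{i,i}>0$.

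Invertibility of $\boldsymbol\Sigma$ cannot be assumed instead. In every model $\mathbf 1^\top\boldsymbol\Pi=\mathbf 0^\top$, and hence $\mathbf 1^\top\boldsymbol\Sigma=\mathbf 0^\top$.

### B. Case 2: Infinite Mean Squared Error

Let the steps have a finite fourth moment and an infinite eighth moment, and let $l<n$. The variables $Z_t:=W_{1,1,t}^2-\gamma_{1,1,1}$ are i.i.d. and centred, with infinite fourth moment. The corresponding diagonal entry of $\widehat{\mathbf V}^*$ is at least
$$\frac{T}{Hn^2}\Big(\sum_tw_{1,t}Z_t\Big)^2 .$$
With positive probability no block contains $n$, and then $w_{1,n}=-1$. Given such draws, Jensen's inequality shows that the sum has fourth moment at least $\mathbb EZ_n^4=\infty$. This entry of $\widehat{\mathbf V}^*$ therefore has infinite mean squared error, although Theorem 2 applies to it.

## VI. Conclusions

We have proved the coverage theorem of [1] for the original algorithm, under the original moment and dependence conditions and for all tuning parameters satisfying (C4). The consistency and asymptotic normality results of [1] are obtained along the way. The dependence in the data enters only through Lemma 1, and the distribution of the resampled blocks only through Lemma 2. The rate $\mathcal O_{\rm p}(T^{-1/3})$ stated in Corollary 1 of [1] is not needed for coverage, and we make no claim about it.

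## Appendix

### A. Proof of Lemma 1

Let $\mathcal P_tU:=\mathbb E(U\mid\mathcal F_t)-\mathbb E(U\mid\mathcal F_{t-1})$ and $\theta_m:=\|\mathcal P_0\mathbf Z_m\|$ for $m\ge0$. Since $\mathbb E(\mathbf Z'_m\mid\mathcal F_0)=\mathbb E(\mathbf Z_m\mid\mathcal F_{-1})$, we have $\theta_m\le\|\mathbf Z_m-\mathbf Z'_m\|$. Each coordinate of this difference has the form $uv-u'v'$, where $u$ and $v$ are wavelet coefficients at time $m$, and
$$\|uv-u'v'\|\le\|u-u'\|_4\|v\|_4+\|u'\|_4\|v-v'\|_4 .$$
Conditions (C2) and (C3) therefore give $\sum_m\theta_m<\infty$. Hence
$$\boldsymbol\xi_t:=\sum_{m\ge0}\mathcal P_t\mathbf Z_{t+m}$$
converges in $L^2$ and is a martingale difference sequence.

By telescoping and (F3), $\mathbf Z_t=\sum_{m\ge0}\mathcal P_{t-m}\mathbf Z_t$ in $L^2$. Only finitely many weights are nonzero, so we may interchange the sums and shift $t$ by $m$ to obtain
$$\sum_tw_t(\mathbf Z_t-\boldsymbol\xi_t)=\sum_{m\ge0}\sum_t(w_{t+m}-w_t)\,\mathcal P_t\mathbf Z_{t+m}.$$
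For fixed $m$, the sequence $(\mathcal P_t\mathbf Z_{t+m})_t$ is a martingale difference sequence. By (2),
$$\Big\|\frac1{\sqrt n}\sum_tw_t(\mathbf Z_t-\boldsymbol\xi_t)\Big\|\le\sum_{m\ge0}\theta_md_m,\qquad d_m^2:=\frac1n\sum_t\mathbb E(w_{t+m}-w_t)^2 .$$
The triangle inequality gives $d_m\le2\max_t\|w_t\|=\mathcal O(1)$ uniformly in $m$, and also $d_m\le m\,d_1\to0$ for each $m$. Thus the right-hand side tends to zero by dominated convergence.

Finally, $\sqrt n\,\boldsymbol\Lambda$ tends to the identity, $\|\mathbf r\|/\sqrt n\to0$, and $n^{-1/2}\sum_tw_t\boldsymbol\xi_t$ is bounded in $L^2$ by (2). The lemma follows. ∎

### B. Proof of Lemma 2

We omit the index $h=1$ and set $q:=l/(n-l+1)=\mathcal O(l/n)$, so that $|(B-1)q-1|\le q$. The count $N_t$ is a sum of $B$ independent indicators, each with mean at most $q$. Hence $\mathbb Ee^{N_t}\le\exp\{(e-1)Bq\}=\mathcal O(1)$, which implies
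$$\max_t\mathbb Ew_t^4=\mathcal O(1). \tag{4}$$

Call $t$ *interior* if $l\le t\le n-l+1$. A full block contains two given interior indices $s$ and $t$ for exactly $(l-|s-t|)_+$ starting points. This has probability $q\kappa_{s,t}$, where $\kappa_{s,t}:=(1-|s-t|/l)_+$. The last block contributes at most $q$, in absolute value, to each mean or covariance. By independence of the blocks,
$$\mathbb EN_t=(B-1)q+\mathcal O(q),\qquad \operatorname{Cov}(N_s,N_t)=(B-1)(q\kappa_{s,t}-q^2)+\mathcal O(q).$$
Therefore, uniformly over interior $s$ and $t$,
$$\mathbb E(w_sw_t)=\kappa_{s,t}+\mathcal O(l/n). \tag{5}$$

If $t$ and $t+1$ are interior, (5) gives $\mathbb E(w_{t+1}-w_t)^2=2/l+\mathcal O(l/n)$. At most $2l$ other increments are nonzero, and (4) bounds their second moments. Thus
$$\frac1n\sum_t\mathbb E(w_{t+1}-w_t)^2=\mathcal O\Big(\frac1l+\frac ln\Big),$$
and the weights are regular.

Next, $K_{s,t}$ is an average of $H$ independent copies of $w_sw_t$. By (4), it has bounded second moment and variance $\mathcal O(1/H)$, uniformly in $s$ and $t$. Together with (5), this gives for interior indices
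$$\mathbb E(K_{s,t}-\kappa_{s,t})^2=\mathcal O\Big(\frac1H+\frac ln\Big).$$
Now $\kappa_{t,t}=1$, and all but $\mathcal O(l)$ of the $n$ indices are interior. Similarly, all but $\mathcal O(nl)$ of the $n^2$ pairs are interior and have $\kappa_{s,t}=0$. Both averages in the lemma are therefore $\mathcal O(1/H+l/n)$, which tends to zero under (C4). ∎
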